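# Nash Equilibria of Temporal Action-Graph Games: A Dichotomy for One-Move Players and a Fixed Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal action-graph games (TAGGs) compactly describe dynamic games with anonymous players. In this paper we determine which patterns of observation make their approximate Nash equilibria tractable. We consider TAGGs over a fixed set of at least two actions, without chance variables, in which each player moves once after observing some of the action counts. There is a polynomial-time approximation scheme if every player can infer all the counts, and also if there are two actions and nobody observes anything. For every other family of permitted observation sets, finding an $\varepsilon$-Nash equilibrium is PPAD-complete for an absolute constant $\varepsilon>0$. For three actions and no observations we find the exact threshold: with payoffs normalized to $[0,1]$, every constant error above $1/2$ is achievable in polynomial time, and every constant error below $1/2$ is PPAD-hard.

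## 1 Introduction

Compact game representations are meant to make equilibrium computation feasible. Jiang, Leyton-Brown and Pfeffer [17] introduced TAGGs for dynamic games in which players interact through running counts of their actions. They gave an expected utility algorithm, which is polynomial for all games considered here, and proposed using it inside iterated best response and continuation methods. Neither method has a polynomial running-time guarantee, so the complexity of finding an equilibrium was left open.

**Example 1:** Drivers arrive over the course of a morning, and each picks one of a few lanes. A driver's utility depends on her lane and on how many cars have used each lane by some later time of interest to her. Roadside signs show some of the current counts to some of the drivers.

If all drivers arrive together, Example 1 is an *anonymous game*, and its complexity is well understood. For any fixed number of actions there is a polynomial-time approximation scheme (PTAS) [7; 12]. Hardness appears only as the error tends to zero. Exponentially small error is PPAD-hard [4; 18], and recent work rules out a fully polynomial scheme under exponential-time assumptions on PPAD [5; 18].

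PPAD-hardness at *constant* error is known for polymatrix and graphical games [20; 9; 10], where a payoff can refer to particular opponents. Static action-graph games are PPAD-hard when the action graph grows with the input [8]. Neither resource is available in Example 1, where a payoff sees only a few totals.

In this paper we classify TAGGs with a fixed action set, no chance variables and one decision per player, according to which counts may be observed (Theorem 4). To our knowledge, no such classification was known. Call a player *informed* if she can infer all counts, and *blind* if she observes none.

| Permitted observations | Complexity of $\varepsilon$-Nash equilibrium |
|---|---|
| Informed players only | PTAS |
| Two actions, blind players only | PTAS |
| Two actions, informed and blind players | PPAD-complete for a constant $\varepsilon$ |
| Some observation hides two actions and shows another | PPAD-complete for a constant $\varepsilon$ |
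| Some observation hides three or more actions | PPAD-complete for every constant $0<\varepsilon<1/2$ |

Thus, with two actions, blind players are tractable and informed players are tractable, but a population containing both is not.

Intuitively, the complexity depends on how much a player must know about the *strategies* of her predecessors. An informed player needs to know nothing. In a blind two-action game, essentially one number suffices, and we find it by bisection. In all other cases two numbers can be sent forward in time, and this is enough to encode a two-dimensional fixed-point problem. The two-action case is the most delicate. There we must force every approximate equilibrium to produce, without chance moves, a fair coin that is visible on a large scale in the count.

We use several earlier ideas. Smoothing anonymous games by trembles appears in [15; 6], and shooting is a classical method for boundary-value problems. Two-dimensional fixed-point problems underlie the high-precision hardness results of [19; 11]. Three-valued gates, and amplification by copies of a player, come from the work on Pure-Circuit [9; 10]. Gray codes with one undefined bit, and circuits that tolerate such bits, come from [14; 16].

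## 2 Representation

### 2.1 Simple TAGGs

We recall the part of the TAGG representation that we need. The game is played on a set of actions $\mathcal A$ over times $1,\dots,T$. The *count* of an action at time $\tau$ is the number of times it has been chosen up to $\tau$. A decision $D$ has a time $t(D)$, a nonempty action set $\mathrm{Dom}[D]\subseteq\mathcal A$, an observation set $O[D]$, and a set $\mathrm{pt}(D)$ of payoff times, none earlier than $t(D)$. A player who chooses $A$ receives $U_A^\tau$ at each $\tau\in\mathrm{pt}(D)$. Here $U_A^\tau$ is a table of rationals indexed by the counts of its parent actions at time $\tau$.

**Definition 2:** A TAGG is *simple* if:

1. it has no chance variables, and each player has one decision;
2. each $O[D]$ is a set of actions, whose counts at time $t(D)-1$ the player observes;
3. utilities are nonnegative, and $\sum_{\tau\in\mathrm{pt}(D)}\max_{A\in\mathrm{Dom}[D]}\|U_A^\tau\|_\infty\le1$ for every $D$.

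For a nonempty family $\mathcal O$ of subsets of $\mathcal A$, let $\mathcal G(\mathcal A,\mathcal O)$ be the class of simple TAGGs on $\mathcal A$ with every $O[D]\in\mathcal O$.

The tollbooth and ice cream games of [17] are both simple after rescaling.

Players with the same payoff time share utility functions. However, we can insert idle time steps, during which counts do not change, and give each player a private payoff time. Our constructions therefore specify utilities player by player.

### 2.2 Strategies and equilibria

A strategy gives a distribution over $\mathrm{Dom}[D]$ for each observation. A player's *regret* is the most she can gain in expectation by changing her strategy. It equals the expectation, over her observation, of her conditional regret. A profile is an *$\varepsilon$-Nash equilibrium* if all regrets are at most $\varepsilon$.

**Lemma 3:** *For fixed $\mathcal A$ and $\varepsilon>0$, finding an $\varepsilon$-Nash equilibrium of a simple TAGG is in PPAD.*

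*Proof.* There are polynomially many count vectors, so a forward pass computes expected utilities and their partial derivatives. For each player and observation, add the gradient of her utility to her distribution and project back onto the simplex. This map is computable in polynomial time and has a polynomial Lipschitz constant. A profile that it moves by at most $\eta$ has regret at most $\eta$ times a polynomial. Finding such a profile is in PPAD [13]. ∎

### 2.3 The classification

We can now state the main result.

**Theorem 4:** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\mathcal A$ with $|\mathcal A|\ge2$ and a nonempty family $\mathcal O$. Suppose that*

1. *$|\mathcal A\setminus O|\le1$ for all $O\in\mathcal O$, or*
2. *$|\mathcal A|=2$ and $\mathcal O=\{\emptyset\}$.*

*Then an $\varepsilon$-Nash equilibrium of a game in $\mathcal G(\mathcal A,\mathcal O)$ can be found in time $f(\varepsilon)$ times a polynomial in its size, for some function $f$. Otherwise, finding an $\varepsilon_0$-Nash equilibrium is PPAD-complete, even if every decision has a single payoff time.*

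The algorithms are Theorems 5 and 8. If condition 1 fails, some $O\in\mathcal O$ hides at least two actions. If it hides three or more, Theorem 15 applies. If it hides exactly two and is nonempty, Theorem 18 applies. Otherwise $O=\emptyset$ and $|\mathcal A|=2$, and either condition 2 holds or Theorem 19 applies. With Lemma 3, these results prove Theorem 4.

## 3 Computing Nash Equilibria

Throughout this section $0<\varepsilon<1$.

### 3.1 Exploiting full observation

For a fixed number of actions, Diakonikolas, Kane and Stewart [12, Theorem 1.2] compute a *well-supported* $\varepsilon$-Nash equilibrium of an anonymous game with payoffs in $[0,1]$, in time $f(\varepsilon)$ times a polynomial. Well-supported means that every action used is within $\varepsilon$ of optimal. The first tractable case is a direct application.

**Theorem 5:** *Theorem 4 holds under condition 1.*

*Proof.* The sum of the counts at each time is known, so every player is informed. We proceed backward in time. Fix a time $t$, a count vector at $t-1$, and all later strategies. The players at $t$ then face an anonymous game whose payoffs we can compute.

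Give unavailable actions payoff $-1$, and apply [12] after rescaling to get a well-supported $\varepsilon/2$-equilibrium. It uses no unavailable action. Round its probabilities to a common denominator polynomial in the game size and $1/\varepsilon$, without enlarging supports, at a cost of at most $\varepsilon/2$. This keeps all bit lengths polynomial.

Each player moves once, so errors do not accumulate. Her conditional regret is at most $\varepsilon$ at every observation. ∎

### 3.2 Exploiting temporal order

Now suppose that there are two actions, $0$ and $1$, and all players are blind. Players with one available action only shift the counts by known amounts. Number the others $1,\dots,n$ in order of decision time, let $x_i$ be the action of $i$, and let $S_j=x_1+\dots+x_j$. The utility of $i$ has the form

$$\sum_{j\ge i}u_{ij}(x_i,S_j),\qquad 0\le u_{ij}\le w_{ij},\qquad\sum_jw_{ij}\le1.\tag{1}$$

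Her *advantage* is her expected utility from action $1$ minus that from action $0$.

At a high level, we guess the final count, work out what the last player wants to do, subtract her action, and continue backward. This requires the distribution of $S_j$ to be described by one number. We arrange this for all but a constant number of early players, whom we handle by exhaustive search.

If $Z$ is a sum of $\ell$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$, then

$$d_{TV}(Z,Z+1)\le(2\delta(\ell+1))^{-1/2}.\tag{2}$$

Indeed, regard each summand as being a fair coin with probability $2\delta$. Given that $t$ summands are fair, the distance is at most $(t+1)^{-1/2}$. Since $E[1/(t+1)]\le1/(2\delta(\ell+1))$, Jensen's inequality gives (2).

Choose $\delta\le\varepsilon/19$ with $1/\delta$ an integer. Put $m=\delta^{-3}$ and $n_0=m+m^3$. By appending dummy players, assume $n>n_0$.

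In a *leaning profile*, each $i\le m$ plays $1$ with some probability $p_i\in[\delta,1-\delta]$. Each later player *leans* to an action, which she plays with probability $1-\delta$. Let $k_j$ be the number of players in $(m,j]$ who lean to $1$.

Let $W_j(k)$ be a sum of $k$ Bernoulli$(1-\delta)$ and $j-m-k$ Bernoulli$(\delta)$ variables, independent of one another and of $S_m$. Then $S_j$ is distributed as $S_m+W_j(k_j)$. Extend the law of $W_j(k)$ to real $k$ by clipping $k$ to $[0,j-m]$ and interpolating linearly.

Write $\phi_{ij}(s)=u_{ij}(1,s)-u_{ij}(0,s)$. Define $G_i=\sum_{j\ge i}G_{ij}$, where

$$G_{ij}=\begin{cases}\text{the exact contribution of }u_{ij}\text{ to the advantage}&j\le m,\\ E\,\phi_{ij}(S_m+W_j(k_j))&m<j\le n_0,\\ E\,\phi_{ij}(W_j(k_j))&j>n_0.\end{cases}$$

**Lemma 6:** *In a leaning profile, the advantage of $i$ is within $4\delta$ of $G_i$. For $j>m$, the term $G_{ij}$ is $2\delta w_{ij}$-Lipschitz in $k_j$.*

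*Proof.* Let $j>m$. By (2), both $S_j-x_i$ and $S_j-x_i+1$ are within $\delta$ of $S_j$ in total variation. So the contribution of $u_{ij}$ is within $2\delta w_{ij}$ of $E\phi_{ij}(S_j)$. If $j>n_0$, a unit shift moves $W_j$ by at most $\delta/m$ in total variation. Dropping $S_m\le m$ therefore costs at most another $2\delta w_{ij}$.

Changing an integer $k_j$ by one changes one summand, and at least $m-1$ others remain. So (2) also gives the Lipschitz bound. ∎

Let $\pi(x)$ be $1/2+x/(2\delta)$ clipped to $[0,1]$. For $i>n_0$, the value $G_i$ depends only on $k_i,\dots,k_n$. For any real $s$ we can therefore *shoot backward*:

$$k_n=s,\qquad k_{i-1}=k_i-\pi(G_i)\qquad(i=n,\dots,n_0+1).$$

For $i\le n_0$ let $g_i=\sum_{j>n_0}G_{ij}$. Let $\Phi(s)=(x,g_1,\dots,g_{n_0})$, where $x$ is $k_{n_0}$ clipped to $[-3,n_0+3]$. By Lemma 6, each backward step at most doubles the Lipschitz constant in $s$, so $\Phi$ is $2^n$-Lipschitz in the maximum norm. Each step is piecewise affine, with coefficients over a common denominator of polynomial bit length. Hence $\Phi$ can be evaluated exactly in polynomial time.

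Consider the grid of mesh $\delta$ on $[-3,n_0+3]\times[-1,1]^{n_0}$. Two grid points are *adjacent* if their maximum distance is at most $\delta$. For a point $(x,g)$ and $i\le n_0$, put $\hat G_i=g_i+\sum_{i\le j\le n_0}G_{ij}$.

Call a grid point *good* if the first $n_0$ players have a leaning profile, with each $p_i$ a multiple of $\delta/m$, such that:

- $|k_{n_0}-x|\le2$;
- player $i$ plays $1$ with probability $1-\delta$ if $\hat G_i>6\delta$, and with probability $\delta$ if $\hat G_i<-6\delta$.

The numbers of grid points and candidate profiles depend only on $\delta$, so we can find all good points by enumeration. None lies on the faces $x=-3$ and $x=n_0+3$. The next lemma is a discrete analogue of Browder's theorem on parametrized fixed points [1].

**Lemma 7:** *Every path of adjacent grid points from the face $x=-3$ to the face $x=n_0+3$ contains a good point.*

*Proof.* Interpolate the path linearly as $(x(t),g(t))$ for $t\in[0,1]$. For $m<i\le n_0$ introduce $q_i\in[0,1]$, and put $k_j=\sum_{m<i\le j}q_i$. Consider the continuous map

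$$p_i\mapsto\delta+(1-2\delta)\pi(\hat G_i),\qquad q_i\mapsto\pi(\hat G_i),\qquad t\mapsto t+k_{n_0}-x(t),$$

with the last coordinate clipped to $[0,1]$. By Brouwer's theorem it has a fixed point. There $t\notin\{0,1\}$, so $k_{n_0}=x(t)$.

Round each $p_i$ to the nearest multiple of $\delta/m$. Let each $i>m$ lean to $\lfloor k_i\rfloor-\lfloor k_{i-1}\rfloor$, which equals $q_i$ whenever $q_i\in\{0,1\}$. Replace $(x(t),g(t))$ by the nearest vertex of the path. These three changes move $\hat G_i$ by at most $2\delta$, $2\delta$ and $\delta$.

If the new $\hat G_i$ exceeds $6\delta$, the old one exceeded $\delta$, so $i$ plays $1$ with probability $1-\delta$. The negative case is symmetric. Finally $|k_{n_0}-x|\le1+\delta$, so the vertex is good. ∎

**Theorem 8:** *Theorem 4 holds under condition 2. The same running time suffices for every simultaneous two-action game with utilities of the form (1).*

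*Proof.* Let $\Lambda$ be the set of grid points joined to the face $x=-3$ by a path containing no good point. Let $\hat\Phi(s)$ be $\Phi(s)$ rounded down to the grid. Then $\hat\Phi(-3)\in\Lambda$, and $\hat\Phi(n+3)\notin\Lambda$ by Lemma 7.

Bisection finds $s,s'$ with $|s-s'|\le\delta2^{-n}$, $\hat\Phi(s)\in\Lambda$ and $\hat\Phi(s')\notin\Lambda$. The two grid points are adjacent, so $\hat\Phi(s')$ is good. In particular, no clipping occurred in $\Phi(s')$.

Let the first $n_0$ players use the witnessing profile. Let each $i>n_0$ lean to $\lfloor k_i\rfloor-\lfloor k_{i-1}\rfloor$, where $k$ is shot from $s'$. For $j>n_0$, the true number of players in $(m,j]$ leaning to $1$ is within $4$ of $k_j$.

By Lemma 6, the advantage of $i>n_0$ is within $12\delta$ of the $G_i$ used in the shot. The advantage of $i\le n_0$ is within $13\delta$ of $\hat G_i$. So every player whose advantage exceeds $19\delta$ in absolute value plays her better action with probability $1-\delta$. All regrets are at most $19\delta\le\varepsilon$. ∎

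### 3.3 Three actions

**Corollary 9:** *For simple TAGGs with three actions and no observations, a $(1/2+\varepsilon)$-Nash equilibrium can be found in polynomial time for every fixed $\varepsilon>0$.*

*Proof.* Let players with at most two available actions randomize uniformly, so that their regret is at most $1/2$. Restrict the others to choosing between $a$ and the uniform lottery on $\{b,c\}$. After averaging over this randomness their utilities have the form (1), so Theorem 8 applies. For such a player, deviating to $b$ or $c$ earns at most $1/2$ more than the lottery. ∎

## 4 Hardness of Computing Nash Equilibria

We first show that a single counter, read backward in time, can evaluate a circuit. We then give three ways of feeding the circuit's two outputs back to its inputs.

### 4.1 Two known tools

A *labeling* is a circuit $\lambda:\{0,\dots,2^q-1\}^2\to\{0,1\}^2$ such that $\lambda_i(x)=0$ when $x_i=0$, and $\lambda_i(x)=1$ when $x_i=2^q-1$. A *solution* is a unit square on whose corners neither $\lambda_1$ nor $\lambda_2$ is constant. The following is noted in [9, Remark 3]. We include a derivation.

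**Lemma 10:** *Finding a solution of a labeling is PPAD-hard.*

*Proof.* Chen and Deng [3] show that it is PPAD-hard to find a trichromatic unit square in a circuit-described 3-coloring of $\{0,\dots,2^{q-1}-1\}^2$. Up to renaming, the left side has color 1, the rest of the bottom has color 2, and the rest of the boundary has color 0.

Let $V(x)$ be the set of grid points obtained by rounding each coordinate of $x/2$ up or down. Put $\lambda_i(x)=0$ exactly when color $i$ occurs in $V(x)$, except that $\lambda_2(0,0)=0$. This is a labeling.

For the corners of a unit square, the four sets $V(x)$ lie in one unit square and share a point. If that point has color $i\in\{1,2\}$, then $\lambda_i$ is constant. This excludes the square at the origin. So at a solution the shared point has color 0, and colors 1 and 2 also occur. ∎

We evaluate circuits over $\{0,1,\bot\}$ in the usual way. An AND is $1$ if both inputs are $1$, is $0$ if either is $0$, and is $\bot$ otherwise. OR is dual, and NOT fixes $\bot$. A *resolution* of a word replaces each $\bot$ by a bit. The next lemma and its proof are due to Ikenmeyer et al. [16].

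**Lemma 11:** *From a Boolean circuit $f$ one can construct in polynomial time a circuit $C$ with the following property. If $w$ contains at most two $\bot$'s and $f$ equals $v$ on all its resolutions, then $C(w)=v$.*

*Proof.* For each set $U$ of at most four positions, let $C_U$ evaluate $f$ on all overwritings of $U$ by constants, and select among the results according to $w|_U$. Write this constant-size selector as the OR of all its implicants, so that it is Boolean whenever all resolutions agree. Then $C_U(w)=v$ whenever $U$ contains the set $S^*$ of $\bot$ positions.

Let $C=\bigwedge_S\bigvee_{S'}C_{S\cup S'}$, over sets of at most two positions. If $v=1$, the term $S'=S^*$ makes every disjunction $1$. If $v=0$, the disjunction for $S=S^*$ is $0$. ∎

### 4.2 Computing with one counter

Fix $\gamma\le1/2$ with $1/\gamma$ a positive integer, and an integer $\Delta\ge40$. Intuitively, $\gamma$ is the small bias we can force on a player, and $\Delta$ is the precision with which a count can be read. Put

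$$H=5\Delta,\qquad P=7\Delta/\gamma,\qquad K=4P.$$

For $R\subseteq\mathbb R$, the *test* $[y\in R]$ has value $1$ if $[y-\Delta,y+\Delta]\subseteq R$, value $0$ if this interval misses $R$, and value $\bot$ otherwise. Complementing $R$ negates the test.

**Definition 12:** A *program* is a list of $N$ instructions. Instruction $j$ is either *external* or a pair $(\alpha,R)$ with $0\le\alpha<j$. A *run* is a real sequence $y_0,\dots,y_N$ with $|y_j-y_{j-1}|\le1$, such that whenever instruction $j$ is $(\alpha,R)$:

- $y_j-y_{j-1}\ge\gamma$ if $[y_\alpha\in R]=1$;
- $y_j-y_{j-1}\le-\gamma$ if $[y_\alpha\in R]=0$.

We think of $y_j$ as the successive values of a register, and use two kinds of blocks. $\mathrm{Push}(t,\ell)$ consists of $\ell$ instructions that all use the same test $t$ of an earlier value. $\mathrm{Steer}(R,\ell)$ consists of $\ell$ instructions that each test the current value against $R$. The *gate* $\mathrm{AND}(t_1,t_2)$ is the sequence

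$$\mathrm{Push}(t_1,6P/\gamma),\qquad\mathrm{Steer}\big((-\infty,-2P)\cup(-P,0),\,10P/\gamma^2\big),\qquad\mathrm{Push}(t_2,P).$$

The gate $\mathrm{OR}(t_1,t_2)$ is the same, with steering set $(-\infty,0]\cup[P,2P]$. The *value* of a gate is the three-valued AND or OR of its tests. Its *output* is the register at its end.

**Lemma 13:** *Suppose a gate starts at $y$ and outputs $y'$.*

*(a) If $y\ge-K$, then $y'\ge-K$, and $y'\ge H$ if the gate has value $1$.*

*(b) If $y\le K$, then $y'\le K$, and $y'\le-H$ if the gate has value $0$.*

*Proof.* OR is obtained from AND by negating the register and both tests, so consider AND. During the Steer, the register falls on $[\Delta,\infty)$ and on $[-2P+\Delta,-2P+2\Delta]$. It rises on $(-\infty,-2P-\Delta)$ and on $[-2\Delta,-\Delta)$. Hence each of the conditions

$$y\le2\Delta,\qquad y\le-2P+2\Delta,\qquad y\ge-2P-2\Delta,\qquad y\ge-2\Delta$$

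persists once it holds. The Steer is long enough to reach the first from any start at most $10P/\gamma$, and the third from any start at least $-10P/\gamma$. Note that $K+6P/\gamma\le10P/\gamma$.

(a) The Steer ends at $-2P-2\Delta$ or above, so $y'\ge-3P-2\Delta\ge-K$. If $t_1=1$, the first Push ends at $2P$ or above, so the Steer ends at $-2\Delta$ or above. If also $t_2=1$, then $y'\ge-2\Delta+\gamma P=H$.

(b) The Steer ends at $2\Delta$ or below, so $y'\le K$. If $t_2=0$, then $y'\le2\Delta-\gamma P=-H$. If $t_1=0$, the first Push ends at $-2P$ or below, so $y'\le-2P+2\Delta+P\le-H$. ∎

Given a labeling $\lambda$ and an integer $B\ge0$, we build a program in five stages.

1. Perform $\mathrm{Steer}((-\infty,0),K/\gamma)$. Let $\rho$ be the index at its end.
2. Perform $P$ external instructions. Let $z_{2,1}$ be the register at their end, and let $z_{1,1}=y_0$.
3. For $i=1,2$ and $1\le t<q$, let $z_{i,t+1}$ be the output of $\mathrm{AND}([z_{i,t}>-3\Delta],[z_{i,t}<3\Delta])$. The tests $[z_{i,t}>0]$ for $t=1,\dots,q$ form the $i$th *word*.
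4. Regard $\lambda_i$ as a function of two words in the reflected Gray code, and let $C_i$ be its circuit from Lemma 11, with constants propagated away. Simulate $C_1$ and $C_2$ on the two words gate by gate, reading each output by the test $[\,\cdot>0]$ or its negation. Copy the two results with gates $\mathrm{AND}(t,t)$, whose outputs we call $o_1$ and $o_2$. Let $\kappa$ be the index with $y_\kappa=o_2$.
5. Let $e_1$ be the output of $\mathrm{AND}([o_1>0],[y_0>-7\Delta])$, and $e_2$ that of $\mathrm{OR}([e_1>0],[y_0>7\Delta])$. Finish with $\mathrm{Push}([e_2>0],B/\gamma)$.

The length satisfies $N\le Q\Delta+B/\gamma$, for an integer $Q$ polynomial in the size of $\lambda$ and $1/\gamma$, and independent of $\Delta$ and $B$. Every set $R$ used contains one of the rays $(-\infty,-K]$ and $[K,\infty)$, and misses the other.

Call a run *closed* if:

- **(C1)** $|y_N|\le B$;
- **(C2)** if $|y_\rho|\le2\Delta$ and $H\le|y_\kappa|\le K$, then every external instruction moves the register by at least $\gamma$ in the direction opposite to the sign of $y_\kappa$.

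**Lemma 14:** *A solution of $\lambda$ can be computed in polynomial time from any rational closed run.*

*Proof.* If $y_0\ge-K$, then $y_\rho\ge-2\Delta$ and $z_{2,1}\ge-K$, so by induction Lemma 13(a) applies to every gate. Likewise, if $y_0\le K$, then $y_\rho\le2\Delta$ and Lemma 13(b) applies to every gate. The final Push and (C1) force $|e_2|<H$.

If $y_0>K$, part (a) gives $e_2\ge H$. If $y_0<-K$, part (b) gives $e_1\le-H$ and then $e_2\le-H$. Hence $|y_0|\le K$. It follows that $|y_\rho|\le2\Delta$ and that both parts apply throughout. By induction, every wire of $C_1$ or $C_2$ that has a Boolean value is read with that value.

Next consider the words. If $|z_{i,t}|\ge H$, then $z_{i,t+1}\le-H$. If digit $t$ is $\bot$, then $|z_{i,t}|\le\Delta$, so $z_{i,t+1}\ge H$. Thus a word has at most one $\bot$, and any digits after it are $10\cdots0$. The two resolutions of such a word are consecutive in the reflected Gray code. So all resolutions of the pair of words lie in one unit square.

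If $z_{i,1}\le-H$, word $i$ is $0\cdots0$, which encodes $0$. If $z_{i,1}\ge H$, it is $10\cdots0$, which encodes $2^q-1$. The boundary conditions and Lemma 11 give

$$z_{i,1}\le-H\ \Rightarrow\ C_i=0,\qquad z_{i,1}\ge H\ \Rightarrow\ C_i=1.\tag{3}$$

If $C_1=1$, then $y_0>-H$ by (3), so $e_1,e_2\ge H$. If $C_1=0$, then $y_0<H$, so $e_1,e_2\le-H$. Both are impossible.

If $C_2=1$, then $y_\kappa\in[H,K]$, and (C2) gives $z_{2,1}\le2\Delta-\gamma P=-H$. This contradicts (3). The case $C_2=0$ is symmetric.

So $C_1=C_2=\bot$. By Lemma 11, neither $\lambda_i$ is constant on the unit square. ∎

All our games end with a *core* of $N$ players, one per instruction. They move one at a time in the order $N,N-1,\dots,1$, and have action set $\{a,c\}$. For any player with this action set, call $a$ *up*, a move of $+1$, and call $c$ *down*, a move of $-1$. The *balance* is the sum of all such moves so far. At a given time it is determined by the count of $a$.

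Let $\xi_j$ be the move of core player $j$. Let $X_j$ be the balance just before it, and let $X_0$ be the final balance. Then $X_j-X_{j-1}=-\xi_j$. Accordingly, an instruction $(\alpha,R)$ *prescribes* down at points of $R$ and up elsewhere. Its player is paid when the balance is $X_\alpha$. This is legal because $\alpha<j$.

### 4.3 Three hidden actions

**Theorem 15:** *If some $O\in\mathcal O$ hides at least three actions, then finding an $\varepsilon$-Nash equilibrium in $\mathcal G(\mathcal A,\mathcal O)$ is PPAD-hard for every constant $0<\varepsilon<1/2$. This holds even if players move one at a time, each has two available actions and one payoff time, and each utility function has at most one parent.*

*Proof.* All players get observation set $O$ and use only three hidden actions $a,b,c$, so they learn nothing. Choose $\gamma$ with $\varepsilon\le1/2-\gamma$. If one of a player's two actions beats the other by at least $1-\gamma$, she plays the worse with probability at most

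$$\frac{1/2-\gamma}{1-\gamma}\le\frac{1-\gamma}2.\tag{4}$$

Take $B=0$ and $\Delta=\max(40,8Q/\gamma)$. Precede the core by $M=2/\gamma^3$ players with action set $\{b,c\}$. Utilities are $0$ except as follows.

- Each of these $M$ players gets $1$ for $b$ if $X_\kappa>0$, and for $c$ otherwise.
- A core player with instruction $(\alpha,R)$ gets $1$ for the move prescribed at $X_\alpha$.
- An external player gets $1$ for up if the count of $b$ exceeds $M/2$, and for down otherwise.

Given an $\varepsilon$-Nash equilibrium, put $y_j=EX_j$. Even if one player's action is fixed arbitrarily, Chebyshev's inequality gives

$$\Pr(|X_\alpha-y_\alpha|>\Delta)\le4N/\Delta^2\le\gamma/2.$$

So when a test is Boolean, the prescribed move is better by at least $1-\gamma$. By (4), $y$ is a run. It satisfies (C1) because $y_N=0$.

Suppose $y_\kappa\ge H$. By (4), each of the first $M$ players chooses $b$ with probability at least $(1+\gamma)/2$. By Chebyshev's inequality, the count of $b$ exceeds $M/2$ except with probability at most $1/(\gamma^2M)=\gamma/2$. By (4) again, every external player has $E\xi_j\ge\gamma$. The case $y_\kappa\le-H$ is symmetric, so (C2) holds. Lemmas 14 and 10 finish the proof. ∎

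Together with Corollary 9, this shows that the threshold for three actions and no observations is exactly $1/2$.

### 4.4 A coin in place of a second counter

With only two hidden actions, there is no second hidden counter to carry $o_2$ forward. Instead, we make the distribution of the balance split into two distant clusters. The lower cluster runs the program, and the distance between the clusters carries $o_2$.

From now on $\gamma=1/2$, so $K=56\Delta$. Put $L=100\Delta$ and $\theta=2L-H$. The game consists of a *prologue*, a *relay*, a possibly empty *interlude*, and the core, in this order. The relay is a group of $H$ simultaneous players with action set $\{a,c\}$, who share an observation $\omega$. The interlude does not change the balance. The core players share an observation that is unaffected by the moves of the relay and the core. One value of that observation is designated *standard*. Let $X^*$ be the balance after the prologue.

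**Definition 16:** A prologue and interlude, constructible in time polynomial in $\Delta$, form a *coin gadget* if there are absolute constants $\varepsilon_1>0$ and $C\in\mathbb N$ with the following property. For all large $\Delta$, in every $\varepsilon_1$-Nash equilibrium of the whole game, there are a number $\mu$ and a bit $w=w(\omega)$ such that:

1. $|\mu|\le CL$, and $\mu$ is computable from the profile in polynomial time;
2. each value of $w$ has probability at least $0.499$;
3. with probability at least $0.999$, the core's observation is standard and $|X^*-\mu-2Lw|\le\Delta/10$.

**Lemma 17:** *Given a coin gadget, finding an $\varepsilon$-Nash equilibrium of such games is PPAD-hard for $\varepsilon=\min(\varepsilon_1,10^{-5})$. Each relay and core player needs only one payoff time.*

*Proof.* Take $B=CL+H$, so that $N+H=O(Q\Delta)$. By Chebyshev's inequality we can choose $\Delta=O(Q)$ so that any sum of at most $N+H$ independent moves is within $\Delta/10$ of its mean with probability at least $0.999$, even if one move is then fixed arbitrarily. Utilities are $0$ except as follows.

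- A relay player gets $1$ for down if $X_\kappa>\theta$, and for up otherwise.
- A core player with instruction $(\alpha,R)$ is rewarded for the move prescribed at $X_\alpha$. The reward is $1$ for her *left move*, the one prescribed on $(-\infty,-K]$. It is $1/2$ for her *right move*, the one prescribed on $[K,\infty)$.
- An external player gets $1$ for up if $L<X_\rho<\theta$, and for down if $X_\rho\ge\theta$.

Fix an equilibrium. Let $\xi_j$ now denote the move of core player $j$ under the standard observation. These moves are independent of one another and of everything before the core. Let $s=\sum_{j>\kappa}E\xi_j$, and let $J(x)$ be $\theta-s-x$ clipped to $[-H,H]$. Define

$$y_j=\mu+J(\mu)+\sum_{i>j}E\xi_i,\qquad d=2L+J(\mu+2L)-J(\mu).$$

Then $d\ge2L-2H=190\Delta$, and (C1) holds. We show that $y$ is a closed run.

**The relay.** Call $\omega$ *regular* if, conditionally on $\omega$, the event in item 3 has probability at least $0.9$ and the relay players' average regret is at most $0.01$. By Markov's inequality, $\omega$ is irregular with probability at most $0.011$.

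For regular $\omega$, let $x=\mu+2Lw(\omega)$, and let $F$ be the conditional expectation of the sum of the relay's moves. We claim that $|F-J(x)|\le\Delta/5$.

Suppose $F>J(x)+\Delta/5$. Then $J(x)<H$, so $J(x)\ge\theta-s-x$, and hence $x+F+s>\theta+\Delta/5$. Whichever move a given relay player makes, $X_\kappa>\theta$ with conditional probability at least $0.89$. So down beats up by more than $1/2$, and the average probability of up is at most $0.02$. This gives

$$F\le-H+0.04H\le J(x)+\Delta/5,$$

a contradiction. The other direction is symmetric.

Now fix $v\in\{0,1\}$, an index $\alpha$, and either move of any one core player. Adding up the errors shows that with probability at least $0.499-0.001-0.011-0.001>0.45$,

$$w=v,\qquad\text{the core's observation is standard},\qquad|X_\alpha-y_\alpha-vd|\le\Delta.\tag{5}$$

Below, a move's *earnings* are its expected utility restricted to the event that the observation is standard.

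**Ordinary instructions.** Suppose that $[y_\alpha\in R]$ is Boolean. If the left move is prescribed at $y_\alpha$, then by (5) it earns at least $0.45$, while the right move earns at most $0.55/2$.

If the right move is prescribed, then $y_\alpha>-K$, so $y_\alpha+d-\Delta\ge K$. The right move is therefore rewarded in both events (5). It earns at least $0.9/2$, while the left move earns at most $0.1$.

In both cases the gap exceeds $0.1$, so the wrong move has probability at most $10\varepsilon\le1/4$. Hence $y$ is a run.

**External instructions.** Suppose $|y_\rho|\le2\Delta$ and $H\le|y_\kappa|\le K$. If $J(\mu)<H$, then $y_\kappa=\mu+J(\mu)+s\ge\theta>K$. So $J(\mu)=H$. It follows that $J(\mu+2L)$ is $-y_\kappa$ clipped to $[-H,H]$.

Thus $d=\theta-H$ if $y_\kappa>0$, and $d=\theta+H$ if $y_\kappa<0$. In event (5) with $\alpha=\rho$ and $v=1$, the balance $X_\rho$ is within $3\Delta$ of $d$. So up is rewarded in the first case and down in the second. When $v=0$, neither is rewarded.

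The move required by (C2) therefore earns at least $0.45$, and the other at most $0.1$. As before, the wrong move has probability at most $1/4$. This proves (C2), and Lemmas 14 and 10 apply. ∎

### 4.5 Two hidden actions and one observed action

When some count is observed, we can toss a coin on that counter, copy it into the balance, and then erase it.

**Theorem 18:** *If some nonempty $O\in\mathcal O$ hides exactly two actions, then finding a $10^{-7}$-Nash equilibrium in $\mathcal G(\mathcal A,\mathcal O)$ is PPAD-hard, even with one payoff time per decision.*

*Proof.* Let $a,c$ be the hidden actions and let $b\in O$. Every player has observation set $O$. We build a coin gadget whose players are paid immediately after they move.

Two simultaneous players with action set $\{b,c\}$ first play matching pennies. One gets $1$ if the count of $b$ is odd, and the other gets $1$ if it is even. Then $L$ players with action set $\{a,c\}$ each get $1$ for up if that count is odd, and for down if it is even.

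The interlude has two successive players with action set $\{b,c\}$. Each gets $1$ for $b$ if the count of $b$ before her move is below $2$, and for $c$ otherwise. (That count is determined by her action and the count after it.) The standard observation is that the count of $b$ is $2$.

If two matching pennies players use probabilities $p$ and $p'$, then

$$\text{the sum of their regrets}=|p-1/2|+|p'-1/2|.\tag{6}$$

Let $w$ be the parity of the count of $b$ seen by the relay, and let $\mu=-L$. By (6), each value of $w$ has probability at least $1/2-2\varepsilon$.

Every other gadget player can guarantee utility $1$, so she errs with probability at most $\varepsilon$. Hence $E|X^*-\mu-2Lw|\le2\varepsilon L$, and the observation is standard except with probability at most $2\varepsilon$. Since $\Delta/10=L/1000$, item 3 of Definition 16 fails with probability at most $2002\varepsilon<0.001$. Lemma 17 applies. ∎

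### 4.6 Two actions with informed and blind players

With a single counter there is nowhere to keep a coin while it is being copied. We could try to amplify a small coin gradually, using informed players who move away from zero. However, each of them may err with probability $\varepsilon$, and such errors can accumulate until the coin is destroyed. We therefore rebalance the coin throughout its growth, using blind players in a minority game [2].

**Theorem 19:** *If $|\mathcal A|=2$ and $\mathcal O$ contains both $\emptyset$ and a nonempty set, then finding an $\varepsilon$-Nash equilibrium in $\mathcal G(\mathcal A,\mathcal O)$ is PPAD-hard for an absolute constant $\varepsilon>0$, even with one payoff time per decision.*

*Proof.* Let $\mathcal A=\{a,c\}$. The relay is informed, the core is blind, and the interlude is empty. Put $\operatorname{sgn}0=1$. The prologue has $L$ rounds. For constants $r$ and $h$ chosen below, each round has three parts, and all its players are paid immediately.

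1. In succession, $r$ pairs of informed players play matching pennies on the parity of the count of $a$.
2. Then $h$ blind players move simultaneously. Let $Y$ be the resulting balance. A player with move $\xi$ gets $1$ if $\xi\ne\operatorname{sgn}(Y-\xi)$, and $0$ otherwise.
3. One informed *follower* gets $1$ if her move is $\operatorname{sgn}Y$, and $0$ otherwise.

Fix an $\varepsilon$-Nash equilibrium and put $\nu=10^{-14}$.

**The balance is rarely near zero.** Let each player implement her strategy with an independent uniform variable, moving up when it is below her probability of up. For a pennies player, let $\zeta$ be the fair sign obtained by comparing the same variable with $1/2$. By (6), applied at each observation, the expected number of pennies players in a round whose move differs from $\zeta$ is at most $2r\varepsilon$.

The $2r$ fair signs of a round are independent of its initial balance and of its blind moves. Their sum has fixed parity, and takes each value with probability at most $1/\sqrt r$. Therefore

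$$\Pr(|Y|\le1)\le\eta:=2/\sqrt r+2r\varepsilon.$$

**Most rounds are balanced.** Let $\beta=E\operatorname{sgn}Y$ in a given round. A blind player's move $\xi$ is independent of $Y-\xi$, so her equilibrium condition gives

$$E[\xi\operatorname{sgn}(Y-\xi)]\le-|E\operatorname{sgn}(Y-\xi)|+2\varepsilon.$$

The signs of $Y-\xi$ and $Y$ agree unless $|Y|\le1$. Hence $E[\xi\operatorname{sgn}Y]\le-|\beta|+4\eta+2\varepsilon$.

If $Y^-$ is the balance before part 2, then $|Y|-|Y^-|\le(Y-Y^-)\operatorname{sgn}Y$. So part 2 increases the expected absolute balance by at most $h(-|\beta|+4\eta+2\varepsilon)$. The other parts increase it by at most $2r+1$. It starts at zero and stays nonnegative. Summing over rounds, the average $\bar\beta$ of $|\beta|$ satisfies

$$\bar\beta\le(2r+1)/h+4\eta+2\varepsilon.$$

**The distribution spreads at almost full speed.** Let $X'$ be the balance in an independent copy of the play, and track $E|X-X'|$ through a round.

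- By Jensen's inequality, adding the fair signs or the blind moves cannot decrease it.
- Discrepancies between the pennies moves and the fair signs decrease it by at most $8r\varepsilon$.
- If both followers play correctly, $|X-X'|$ grows by $2$ when $Y$ and $Y'$ have different signs, and is otherwise unchanged. The expected growth is $1-\beta^2\ge1-|\beta|$. The followers' errors cost at most $4\varepsilon$.

Choose $r$ large, then $h$ large, then $\varepsilon$ small, all depending only on $\nu$, so that $\bar\beta+8r\varepsilon+4\varepsilon\le\nu$. At the end of the prologue,

$$E|X^*-X^{*\prime}|\ge(1-\nu)L.\tag{7}$$

**Full speed forces a fair coin.** Write $X^*=\mu_0+Lv+Z$. Here $\mu_0$ is the expected sum of the blind moves in the prologue, and $Lv$ is the sum of the followers' moves, so $|v|\le1$. The remainder $Z$ consists of centered blind moves, fair signs and discrepancies. For large $L$,

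$$E|Z|\le\sqrt{(2r+h)L}+4r\varepsilon L\le\nu L.$$

By (7), $E|v-v'|\ge1-3\nu$. For $-1\le v'\le v\le1$ we have

$$1-vv'-|v-v'|=(1-v)(1+v')\ge(1-|v|)(1-|v'|).$$

The outer expressions are symmetric in $v$ and $v'$. Taking expectations and using independence gives

$$(Ev)^2+(1-E|v|)^2\le3\nu.$$

Thus $E|v-\operatorname{sgn}v|\le\sqrt{3\nu}$ and $|E\operatorname{sgn}v|\le2\sqrt{3\nu}$. It follows that $E|X^*-\mu_0-L\operatorname{sgn}v|\le3\sqrt\nu L$. By Markov's inequality, this deviation exceeds $\Delta/10$ with probability at most $3000\sqrt\nu=0.0003$.

The relay observes $X^*$. Let $w=1$ if $X^*>\mu_0$ and $w=0$ otherwise, and let $\mu=\mu_0-L$. Outside the exceptional event, $2w-1=\operatorname{sgn}v$. So Definition 16 holds with $C=h+1$, and Lemma 17 applies. ∎

## 5 Conclusions

For simple TAGGs over a fixed action set, expected utility is always easy to compute. Approximate equilibria, by contrast, admit a PTAS in only two cases, unless PPAD is solvable in polynomial time. With informed players the game can be solved by backward induction, and with two actions and blind players by backward shooting. Every other family of observation sets is PPAD-complete at constant error.

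Several questions remain. We determined the exact hardness threshold for three actions without observations, but did not optimize the very small constants in Theorems 18 and 19. Our algorithms do not cover chance variables or players with several decisions. Finally, our reductions give different players different payoff times, so they do not settle the case in which everyone is paid at time $T$, as in the ice cream game of [17].
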